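\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\title{A Short Proof of the Yang--Zhang Bounds for MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $M_q(k)$ denote the greatest length of an MDS code, linear or not,
with $q^k$ words over $q$ symbols. For even $q$, Yang and Zhang proved
upper bounds on $M_q(q-1)$, $M_q(q-2)$ and $M_q(k)$, each under an
arithmetic condition on the parameters. We derive all three bounds,
under the same conditions, from one colouring argument. The proof uses
only the definition of an MDS code and needs no weight enumerator.
\end{abstract}

\section{Introduction}

A code of length $n$ with $q^k$ words over an alphabet of size $q$ is
maximum distance separable (MDS) if its minimum distance is $n-k+1$. We
call it an $(n,k)$ MDS code. For $k\geq2$, let $M_q(k)$ be the largest
$n$ for which such a code exists.

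For linear codes with $2\leq k\leq q-1$, the Main Conjecture says that
the largest length is $q+1$, except that it is $q+2$ when $q$ is even
and $k\in\{3,q-1\}$. Ball \cite{Ball} proved it over prime fields, and
Chen and Huang \cite{CH} have recently given a proof in characteristic
two. Much less is known without linearity. The basic bound is
$M_q(k)\leq q+k-1$ \cite{Bush}, and the next two theorems concern codes
at or near this length.

\medskip

\textbf{Theorem 1.1} (Bruen and Silverman \cite{BS}) Suppose that $q>2$
and that a $(q+k-1,k)$ MDS code exists. If $k\geq3$ then $4\mid q$, and
if $k\geq4$ then $36\mid q$.

\medskip

\textbf{Theorem 1.2} (Alderson \cite{Ald}) If $q>2$ is even,
$36\nmid q$ and $k\geq4$, then $M_q(k)\leq q+k-3$.

\medskip

Yang and Zhang obtained further bounds, which also apply to some
multiples of $36$. For $r\geq3$ put
$$P_r(q)=(q-2)\prod_{i=0}^{r-3}(q+i),\qquad\mbox{so that}\qquad
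\binom{q+r-3}{r}=(q-1)\,\frac{P_r(q)}{r!}.$$

\textbf{Theorem 1.3} (Yang and Zhang \cite{YZ}) Let $q$ be even.

(1) If $q\equiv4\pmod 6$, then $M_q(q-1)\leq q+2$.

(2) If $l\geq1$ and $(l+2)!\nmid P_{l+2}(q)$, then $M_q(q-2)\leq q+l$.

(3) If $k\geq4$ and $(k-1)!\nmid P_{k-1}(q)$, then $M_q(k)\leq q+k-3$.

\medskip

The proof in \cite{YZ} rests on the MDS weight distribution and on the
partition weight enumerator of El-Khamy and McEliece \cite{EM}, both
taken for nonlinear codes (for this extension see also Alderson and
Huntemann \cite{AH}). These formulas and an averaging step bound the
size of a certain set of codewords from below. A second averaging step
and a parity argument bound it from above. This is done separately for
each of the three parts.

In this paper we give a short proof of Theorem 1.3. An $(n,k)$ MDS code
colours the $(k-1)$-subsets of an $(n-2)$-set with $q-1$ colours, and at
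the lengths in question all colours must be used equally often. The
colouring replaces both enumerator formulas. It also shows that parts
(2) and (3) have the same proof, since one passes between them by taking
complements of sets. Part (1) follows by shortening.

Two ideas are retained from \cite{YZ}: sorting the words of minimum
weight by their first two entries, and the parity count of disjoint
pairs. It is well known that fixing one nonzero entry leaves one word of
minimum weight on each support through that position; see, for example,
\cite[proof of Theorem 12]{WES}. Our colouring is a proper colouring of
a Johnson graph, and the count we apply to it is the one behind the
Johnson bound \cite{Joh}. Colourings of these graphs were studied by
Etzion and Bitan \cite{EB}, and Ma and Tang \cite{MT} use a divisibility
obstruction of the same kind for $J(2k,k)$. No result of these papers is
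needed below.

We now fix notation and recall some immediate consequences of the
definition. The alphabet is $\{0,1,\ldots,q-1\}$. After renaming the
symbols in each position, we may assume that a code contains the zero
word. Distinct words of an $(n,k)$ MDS code agree in at most $k-1$
positions. As there are $q^k$ words,
\begin{equation}\label{mds}
\mbox{any $k$ symbols prescribed in any $k$ positions occur in exactly
one codeword.}
\end{equation}
Conversely, a code with property (\ref{mds}) is MDS. Deleting a position
preserves (\ref{mds}) when $n>k$, so to prove $M_q(k)\leq m$, where
$m\geq k$, it suffices to exclude length $m+1$. Keeping the words that
end in $0$ and deleting that entry gives an $(n-1,k-1)$ MDS code, so
\begin{equation}\label{short}
M_q(k)\leq M_q(k-1)+1\qquad(k\geq3).
\end{equation}
Two sets of equal size are called \emph{adjacent} if one is obtained
from the other by replacing a single element.

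\section{The Upper Bounds for MDS Codes}

Since $P_r(2)=0$, none of the conditions in Theorem 1.3 holds for $q=2$.
Throughout this section $q\geq4$ is even.

\medskip

\textbf{Lemma}~~Let $r\geq3$. If there is a $(q+r-1,k)$ MDS code with
$k=r+1$ or $k=q-2$, then $r!$ divides $P_r(q)$.

\medskip

\textbf{Proof:}~~Assume that the code contains the zero word, and let
$V$ be the set of all positions but the first two. Thus $|V|=q+r-3$.

For each $(k-1)$-subset $B$ of $V$, let $c_B$ be the codeword, given by
(\ref{mds}), that has first entry $1$ and is zero on $B$. It differs
from the zero word, so it has no zeros outside $B$. Colour $B$ with the
second entry of $c_B$, which is one of the $q-1$ nonzero symbols.

Adjacent sets $B,B'$ get different colours. Indeed, $c_B$ and $c_{B'}$
have different zero sets and so are distinct. They already agree in
$k-1$ positions, namely the first position and those of $B\cap B'$, so
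they cannot agree in the second.

If $k=r+1$, the coloured sets are the $r$-subsets of $V$. If $k=q-2$,
their complements in $V$ are the $r$-subsets, and we move each colour to
the complement, which preserves adjacency. In both cases the $r$-subsets
of $V$ are coloured with $q-1$ colours, and adjacent sets have different
colours.

Fix an $(r-2)$-subset $T$ of $V$. The $r$-sets containing $T$ correspond
to the $(q-1)(q-2)/2$ pairs of the $q-1$ points of $V\setminus T$. Pairs
of the same colour are disjoint and $q-1$ is odd, so no colour occurs on
more than $(q-2)/2$ pairs. There are only $q-1$ colours, so each occurs
on exactly $(q-2)/2$ pairs.

Summing over $T$ counts every $r$-set $\binom r2$ times. Hence all
colours occur on the same number of $r$-sets, and
$$\frac{1}{q-1}\binom{q+r-3}{r}=\frac{P_r(q)}{r!}$$
is an integer.\hfill$\Box$

\medskip

The three parts of Theorem 1.3 follow. We number them as in \cite{YZ}.

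\medskip

\textbf{Theorem 2.1}~~If $q\equiv4\pmod6$, then $M_q(q-1)\leq q+2$.

\medskip

\textbf{Proof:}~~Here $3\nmid q(q-2)=P_3(q)$, so the Lemma with $r=3$
excludes a $(q+2,q-2)$ MDS code. By (\ref{short}),
$M_q(q-1)\leq M_q(q-2)+1\leq q+2$.\hfill$\Box$

\medskip

\textbf{Theorem 2.2}~~If $q$ is even, $l\geq1$ and
$(l+2)!\nmid P_{l+2}(q)$, then $M_q(q-2)\leq q+l$.

\medskip

\textbf{Proof:}~~The Lemma with $r=l+2$ excludes a $(q+l+1,q-2)$ MDS
code.\hfill$\Box$

\medskip

\textbf{Corollary 2.2.1}~~If $q$ is even and $p$ is a prime dividing
$q-1$, then $M_q(q-2)\leq q+p-2$.

\medskip

\textbf{Proof:}~~We have $p\geq3$ and $q\equiv1\pmod p$, so
$P_p(q)\equiv-(p-2)!\not\equiv0\pmod p$. Take $l=p-2$.\hfill$\Box$

\medskip

The primes $p=3,5,7$ give Corollaries 2.2.1, 2.2.2 and 2.2.3 of
\cite{YZ}.

\medskip

\textbf{Theorem 2.3}~~If $q$ is even, $k\geq4$ and
$(k-1)!\nmid P_{k-1}(q)$, then $M_q(k)\leq q+k-3$.

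\medskip

\textbf{Proof:}~~The Lemma with $r=k-1$ excludes a $(q+k-2,k)$ MDS
code.\hfill$\Box$

\medskip

\textbf{Corollary 2.3.1}~~If $q$ is even and $p$ is a prime dividing
$q-1$, then $M_q(k)\leq q+k-3$ for every $k>p$.

\medskip

\textbf{Proof:}~~As above, $p\nmid P_p(q)$, so Theorem 2.3 applies to
$k=p+1$. Larger $k$ follow by (\ref{short}).\hfill$\Box$

\medskip

For $q=36(5s+1)$ with $s\geq0$ we may take $p=5$. The cases $k=6,7$ are
Corollary 2.3.1 of \cite{YZ}.

\medskip

\textbf{Remark:}~~The two corollaries are equivalent to the theorems
they follow. Indeed, $r!$ always divides $(q-1)P_r(q)$. So if
$r!\nmid P_r(q)$, then $q-1$ has a prime factor $p\leq r$, and the
corollaries for this $p$ give back Theorem 2.2 (with $r=l+2$) and
Theorem 2.3 (with $r=k-1$).

\section{Conclusion}

The three bounds of Yang and Zhang have a common cause. For even
$q\geq4$ and $r\geq3$, an MDS code of length $q+r-1$ and dimension $r+1$
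or $q-2$ splits the $r$-subsets of a $(q+r-3)$-set into $q-1$ classes of
equal size. The bounds come from the cases in which $q-1$ does not
divide the number of these subsets. In particular, if $q$ is even and
$p$ is a prime factor of $q-1$, then $M_q(q-2)\leq q+p-2$, and
$M_q(k)\leq q+k-3$ for all $k>p$.

\end{document}
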